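# TILT STABILITY AND STRONG CONVEXITY IN BANACH SPACES: A GEOMETRIC OBSTRUCTION AND THE LOSS OF MODULUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Nghia linked tilt stability with modulus $\kappa$ to uniform second-order growth with the exact constant $1/\kappa$, also outside Hilbert spaces. In Hilbert spaces more is true: the tilted minimizers are those of a single $1/\kappa$-strongly convex function, which we call a model. We determine how much of this improvement survives in a Banach space $X$, with strong convexity understood in Polyak's sense. Every tilt-stable minimizer on $X$ has a strongly convex model if and only if $X$ has an equivalent 2-uniformly convex norm. All other spaces carry convex Lipschitz counterexamples. When such a norm exists, the tilts of small size $\varepsilon$ are reproduced by a model whose modulus falls short of $1/\kappa$ by $O(\exp(-c/\varepsilon))$. Up to the constant in the exponent, this rate is optimal in $L^p(0,1)$ for $1<p<2$ and in every finite-dimensional space with a nonsmooth norm. Among the Lebesgue–Bochner spaces $L^p(0,1;Z)$, only the Hilbert spaces always allow the modulus $1/\kappa$ itself.

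## 1 Introduction

A local minimizer is *tilt-stable*, in the terminology of Poliquin and Rockafellar [17], if it moves in a single-valued Lipschitzian way when small linear terms are added to the objective. The connections of this property with quadratic growth and with metric regularity of subdifferentials are developed in [1, 5, 8, 9, 15]. Our starting point is the paper [15] by Mordukhovich and Nghia. It treats convex functions on Banach spaces and, under further assumptions, nonconvex functions on Asplund spaces. It relates tilt stability with modulus $\kappa$ to the *uniform second-order growth condition*

$$f(x)\ge f(u)+\langle y,x-u\rangle+\frac1{2\kappa}\|x-u\|^2 \tag{1.1}$$

for $x$ near the minimizer $\bar x$ and $(u,y)\in\operatorname{gph}\partial f$ near $(\bar x,0)$. Nothing is lost in the constant.

Inequality (1.1) has the form of the subgradient inequality for a $1/\kappa$-strongly convex function. In Hilbert spaces it does come from one: there is a $1/\kappa$-strongly convex function that lies below $f$ near $\bar x$ and has the same subgradients near $(\bar x,0)$. This is the *variational strong convexity* of Rockafellar [18]. Its equivalence with tilt stability for prox-regular functions in finite dimensions is studied in [13, Proposition 2.9] and [4, 11]. An operator form of the same fact is used in the proof of the second-order characterization in [15, Theorem 4.3].

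We ask whether the Banach space results of [15] can be improved in the same way. Call a strongly convex function an *$\varepsilon$-model* of $f$ if it has the same tilted minimizers as $f$ for all tilts of norm at most $\varepsilon$. Its modulus cannot exceed the reciprocal of the Lipschitz constant of these minimizers. Call a space *2-convexifiable* if it has an equivalent 2-uniformly convex norm. The answer has three parts.

**(a)** If $X$ is not 2-convexifiable, then some convex Lipschitz function on $X$ has a tilt-stable minimizer with no model, whatever $\varepsilon$ and the modulus may be (Theorem 4.2). This covers uniformly convex spaces such as $L^p(0,1)$ with $2<p<\infty$.

**(b)** If $X$ is 2-convexifiable, then every tilt-stable minimizer with modulus $\kappa$ has, for small $\varepsilon$, an $\varepsilon$-model with modulus $\kappa^{-1}(1+2\exp(-c/\varepsilon))^{-1}$ (Theorem 3.1). Here $c$ depends only on $X$ and on the radius of tilt stability.

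**(c)** Under a geometric condition on the norm, there is a convex Lipschitz function with $\kappa=1$ all of whose $\varepsilon$-models have modulus at most $(1+\exp(-C/\varepsilon))^{-1}$ (Theorem 5.2). The condition holds for all nonsmooth norms and for $L^p(0,1)$ with $1<p<2$.

The closest work in variational analysis is [12], which relates tilt stability to strong variational convexity in Banach spaces under geometric assumptions. There strong variational convexity is defined through convexity of the shift $h-\frac\sigma2\|\cdot\|^2$. Outside Hilbert spaces this is a different notion from ours, and it is not a strengthening of (1.1). For instance, $\frac12\|\cdot\|^2$ on $\ell_\infty^2$ has a convex shift, although its minimizer is not tilt-stable.

By conjugation, our question is about extending the germ of a convex function with Lipschitz gradient to the whole dual space. Azagra, Le Gruyer and Mudarra [2] extend convex 1-jets from arbitrary sets. They obtain the best constant in Hilbert spaces, have versions for smooth superreflexive spaces, and give a counterexample in $c_0$. Their method gives models in 2-convexifiable spaces with a fixed fraction of the modulus $1/\kappa$, and we borrow their idea of placing a semiconcave function above a convex obstacle. Drori [7] showed that a smooth convex function on a Euclidean half-plane need not extend from its whole domain with the same constant. The obstructions in (a) and (c) are of another kind, since they persist however much the neighborhood is shrunk. To our knowledge, (a), (c) and the estimate in (b) are new.

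Section 2 fixes the definitions and recalls the Hilbert case. Sections 3, 4 and 5 prove (b), (a) and (c), respectively, and Section 5 ends with applications to Lebesgue spaces. Four auxiliary lemmas are collected in Section 6.

All spaces are real Banach spaces. The closed unit balls of $X$ and $X^*$ are $\mathbb B$ and $\mathbb B^*$, and $\mathbb B_\gamma(x):=x+\gamma\mathbb B$. We write $|\cdot|$ for the norm of $\mathbb R^d$ or of an auxiliary Hilbert space, and $t_+:=\max\{t,0\}$, coordinatewise for vectors. Second differences are denoted by

$$\Delta_v\varphi(y):=\varphi(y+v)+\varphi(y-v)-2\varphi(y).$$

## 2 Definitions and Preliminaries

A proper function $h\colon X\to\overline{\mathbb R}:=(-\infty,\infty]$ is *strongly convex with modulus* $\sigma>0$, in Polyak's sense, if

$$h(\lambda x+(1-\lambda)u)+\frac\sigma2\lambda(1-\lambda)\|x-u\|^2\le\lambda h(x)+(1-\lambda)h(u) \tag{2.1}$$

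for all $x,u\in X$ and $\lambda\in(0,1)$. Since the value $\infty$ is allowed, this includes functions given only on a convex neighborhood. Letting $\lambda\downarrow0$ shows that

$$h(x)\ge h(u)+\langle y,x-u\rangle+\frac\sigma2\|x-u\|^2\quad\text{whenever } y\in\partial h(u).$$

Hence $(\partial h)^{-1}$ is single-valued and $1/\sigma$-Lipschitz on its domain.

For nonconvex $f$, the symbol $\partial f$ means the limiting subdifferential, as in [15]. It is *strongly metrically regular* around $(\bar x,0)$ with modulus $\kappa$ if $(\partial f)^{-1}$ has a single-valued $\kappa$-Lipschitz localization around $(0,\bar x)$.

**Definition 2.1 (tilt stability, [15, 17]).** *Let $f\colon X\to\overline{\mathbb R}$ be finite at $\bar x$. The point $\bar x$ is a* TILT-STABLE MINIMIZER *with modulus $\kappa>0$ and radius $\rho>0$ if, for some $\gamma>0$, the mapping*

$$M(y):=\operatorname{argmin}\{f(x)-\langle y,x\rangle\mid x\in\mathbb B_\gamma(\bar x)\}$$

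*is single-valued and $\kappa$-Lipschitz on $\rho\mathbb B^*$, and $M(0)=\bar x$.*

**Definition 2.2 (strongly convex models).** *In the setting of Definition 2.1, let $0<\varepsilon\le\rho$. A strongly convex function $h$ is an* $\varepsilon$-MODEL *of $f$ if*

$$y\in\partial h(M(y))\quad\text{for all } y\in\varepsilon\mathbb B^*. \tag{2.2}$$

*The model is* SUPPORTING *if in addition $h$ is lower semicontinuous (l.s.c.), $h\le f$ near $\bar x$, and $h(M(y))=f(M(y))$ for all $y\in\varepsilon\mathbb B^*$.*

A *model* is an $\varepsilon$-model for some $\varepsilon>0$. Our positive results produce supporting models, while our negative results exclude functions that satisfy (2.2) alone.

Consider the localized conjugate

$$g(y):=\sup\{\langle y,x\rangle-f(x)\mid x\in\mathbb B_\gamma(\bar x)\}. \tag{2.3}$$

It is finite and Lipschitz on $X^*$. For $y,y+v\in\rho\mathbb B^*$ we have

$$\langle v,M(y)\rangle\le g(y+v)-g(y)\le\langle v,M(y+v)\rangle .$$

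Thus $g$ has derivative $M$ along segments in this ball, and integration gives

$$0\le g(y+v)-g(y)-\langle v,M(y)\rangle\le\frac\kappa2\|v\|^2 . \tag{2.4}$$

The same argument, applied to the conjugate $h^*$ of an $\varepsilon$-model, gives

$$h^*(y)=h^*(0)+\int_0^1\langle y,M(ty)\rangle\,dt\quad\text{for } y\in\varepsilon\mathbb B^*. \tag{2.5}$$

The next fact is known; compare [12, 13, 18]. We include the proof to show where the inner product enters.

**Proposition 2.3 (exact modulus in Hilbert spaces).** *Let $X$ be a Hilbert space, and let $\bar x$ be a tilt-stable minimizer of $f$ with modulus $\kappa$ and radius $\rho$. Then for $0<\varepsilon\le\rho/3$ there is a supporting $\varepsilon$-model with modulus $1/\kappa$.*

**Proof.** The ball $U:=\mathbb B_{\min\{\gamma,\kappa\varepsilon\}}(\bar x)$ contains $M(\varepsilon\mathbb B^*)$. For $x\in U$ and $y\in\varepsilon\mathbb B^*$ put $v:=(x-M(y))/\kappa$, so that $\|y+v\|\le3\varepsilon$. As in [15, Theorem 3.1], estimate (2.4) yields

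$$f(x)\ge\langle y+v,x\rangle-g(y+v)\ge h_y(x):=f(M(y))+\langle y,x-M(y)\rangle+\frac1{2\kappa}\|x-M(y)\|^2 .$$

Because $X$ is a Hilbert space, each $h_y$ is $1/\kappa$-strongly convex on $X$. So is the l.s.c. function $h:=\sup_{\|y\|\le\varepsilon}h_y$. The inequalities $h\ge h_y$ on $X$ and $h\le f$ on $U$ give the remaining properties. △

A norm is *2-uniformly convex* if there is $c>0$ such that $1-\|(x+u)/2\|\ge c\|x-u\|^2$ on its unit ball. The dual of such a norm is 2-uniformly smooth; see [3, 14]. Hence for every 2-convexifiable $X$ there are a norm $N$ on $X^*$ and a constant $b\ge1$ such that, for all $y,v\in X^*$,

$$\|y\|\le N(y)\le b\|y\|,\qquad N(y+v)^2+N(y-v)^2\le2N(y)^2+2b^2\|v\|^2 . \tag{2.6}$$

All moduli below refer to the original norm of $X$.

Finite-dimensional spaces and $L^p$ spaces with $1<p\le2$ are 2-convexifiable. Every 2-convexifiable space is reflexive and has cotype 2. It therefore contains no copy of $\ell_p$ with $p=1$ or $2<p\le\infty$; see [14, Section 1.e].

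## 3 Strongly Convex Models in 2-Convexifiable Spaces

To construct a model, we change $g$ away from the origin so that its second differences are controlled everywhere. We pass gradually from $g$ to a function whose second differences obey half the bound. With an exponential transition, the slack already gained pays for the errors caused by the cutoff.

**Theorem 3.1 (models with exponentially small loss).** *Let $X$ be 2-convexifiable, with $b$ as in (2.6). Let $\bar x$ be a tilt-stable minimizer of $f\colon X\to\overline{\mathbb R}$ with modulus $\kappa$ and radius $\rho$. Then for $0<\varepsilon\le\rho/(80b^3)$ there is a supporting $\varepsilon$-model with modulus*

$$\sigma=\frac1\kappa\Big[1+2\exp\Big(-\frac{\rho}{40b^3\varepsilon}\Big)\Big]^{-1}.$$

**Proof.** Replace $f$ by $x\mapsto[f(\bar x+\kappa\varepsilon x)-f(\bar x)]/(\kappa\varepsilon^2)$. This reduces the theorem to the case

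$$\bar x=0,\qquad f(0)=0,\qquad\kappa=\varepsilon=1,$$

with radius $R\ge80b^3$ equal to the original ratio $\rho/\varepsilon$. Let $g$ be given by (2.3), put $U:=\mathbb B_{\min\{\gamma,1\}}(0)$, and define

$$\psi(y):=\sup_{x\in U}\{\langle y,x\rangle-f(x)\},\qquad q(y):=b^2+\inf_{w\in X^*}\Big\{\psi(w)+\frac{N(y-w)^2}{4b^2}\Big\}.$$

The function $\psi$ is 1-Lipschitz and $\psi\le g$. Since $M(\mathbb B^*)\subset U$, we have $\psi=g$ on $\mathbb B^*$. The function $q$ is also 1-Lipschitz. From (2.6) and the inequality $t-t^2/(4b^2)\le b^2$ we obtain

$$\psi\le q\le\psi+b^2,\qquad\Delta_vq(y)\le\tfrac12\|v\|^2 . \tag{3.1}$$

Next set

$$\alpha:=\frac1{20b^3},\qquad\eta:=4\exp(-\alpha R/2),\qquad\omega(r):=\eta\big[\cosh\big(\alpha(r-b)_+\big)-1\big],\qquad\theta:=\omega\circ N .$$

Then $\theta\ge0$, and $\theta=0$ on $\mathbb B^*$. Since $\alpha R/2\ge2$, we have $\cosh(\alpha R/2)-1\ge\frac14\exp(\alpha R/2)$. Therefore

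$$\theta(y)\ge1\quad\text{whenever }\|y\|\ge b+R/2. \tag{3.2}$$

Define the continuous function

$$\Psi:=q-(1-\theta)_+\,(q-g)_+ .$$

It lies between $\min\{q,g\}$ and $q$, and it equals $\min\{q,g\}$ where $\theta=0$. Hence

$$\psi\le\Psi\le q\ \text{ on } X^*,\qquad\Psi=g\ \text{ on }\mathbb B^*. \tag{3.3}$$

We claim that for every $y\in X^*$ and every unit vector $v\in X^*$,

$$\limsup_{t\downarrow0}t^{-2}\Delta_{tv}\Psi(y)\le1+\eta/2. \tag{3.4}$$

If $\Psi(y)=q(y)$, then (3.3) and (3.1) give $\Delta_{tv}\Psi(y)\le\Delta_{tv}q(y)\le t^2/2$. Suppose therefore that $\Psi(y)<q(y)$, and put $D:=q-g$. Near $y$ we have $\theta<1$, $D>0$ and $\Psi=g+\theta D$. We estimate $D$ and $\theta$ in turn.

First, $D(y)\le q(y)-\psi(y)\le b^2$. By (3.2), the ball $y+b\mathbb B^*$ lies in $R\mathbb B^*$. For $\|w\|=b$, estimate (2.4) and the inequality $g(y)<q(y)$ give

$$\psi(y)-b\le\psi(y+w)\le g(y+w)\le\psi(y)+b^2+\langle w,M(y)\rangle+\tfrac12b^2 .$$

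Thus $\|M(y)\|\le1+\frac32b$. Using (2.4) again, together with the Lipschitz property of $q$, we get

$$|D(y\pm tv)-D(y)|\le4bt\quad\text{for all small } t>0. \tag{3.5}$$

Now put $r:=N(y)$, $\mu:=\theta(y)+\eta$ and $s_\pm:=N(y\pm tv)-r$. Then $|s_\pm|\le bt$, and

$$0\le\omega'(r)\le\alpha\mu,\qquad\omega(r+s)-\omega(r)\le\omega'(r)s+\tfrac12\alpha^2\mu s^2+o(s^2).$$

The derivative $\omega'(r)$ vanishes unless $r>b$. In that case (2.6) gives

$$s_++s_-\le2\sqrt{r^2+b^2t^2}-2r\le bt^2 .$$

In all cases we conclude that

$$|\theta(y\pm tv)-\theta(y)|\le\alpha b\mu t+o(t),\qquad\Delta_{tv}\theta(y)\le(\alpha b+\alpha^2b^2)\mu t^2+o(t^2). \tag{3.6}$$

For small $t$, the product rule for second differences reads

$$\begin{aligned}\Delta_{tv}\Psi(y)={}&(1-\theta(y))\Delta_{tv}g(y)+\theta(y)\Delta_{tv}q(y)+D(y)\Delta_{tv}\theta(y)\\&+\sum_\pm\big[\theta(y\pm tv)-\theta(y)\big]\big[D(y\pm tv)-D(y)\big].\end{aligned}$$

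By (2.4), (3.1), (3.5) and (3.6), the left-hand side of (3.4) is at most

$$1-\frac{\theta(y)}2+\mu\big(\alpha b^3+\alpha^2b^4+8\alpha b^2\big)\le1-\frac{\theta(y)}2+\frac\mu2=1+\frac\eta2 .$$

This proves (3.4).

Finally, define the l.s.c. function $h(x):=\sup_{y\in X^*}\{\langle y,x\rangle-\Psi(y)\}$. Since $\Psi\ge\psi$, we have $h\le f$ on $U$. By Lemma 6.1(i), $h$ is strongly convex with modulus $(1+\eta/2)^{-1}$, which is the required value. For $y\in\mathbb B^*$ and $x\in X$, (3.3) gives

$$h(x)\ge\langle y,x\rangle-g(y)=f(M(y))+\langle y,x-M(y)\rangle .$$

As $M(y)\in U$, it follows that $h(M(y))=f(M(y))$ and $y\in\partial h(M(y))$. △

This yields the following strengthening of [15, Corollary 3.3].

**Corollary 3.2 (variational strong convexity from strong metric regularity).** *Let $X$ be 2-convexifiable, and let $\bar x$ be a local minimizer of a proper l.s.c. function $f$. Suppose that $\partial f$ is strongly metrically regular around $(\bar x,0)$ with modulus $\kappa$. Then for each $\sigma\in(0,1/\kappa)$ there are a l.s.c. $\sigma$-strongly convex function $h$ and a neighborhood $U\times V$ of $(\bar x,0)$ such that $h\le f$ on $U$,*

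$$\operatorname{gph}\partial h\cap(U\times V)=\operatorname{gph}\partial f\cap(U\times V),$$

*and $h(x)=f(x)$ for all pairs $(x,y)$ in this set.*

**Proof.** The space is reflexive, hence Asplund. By [15, Corollary 3.3], condition (1.1) holds along a single-valued localization $\vartheta$ of $(\partial f)^{-1}$. Adding two instances of (1.1) shows that $\vartheta$ is $\kappa$-Lipschitz. For small $\gamma$, (1.1) also gives $M=\vartheta$ near the origin. If $\varepsilon$ is small enough, Theorem 3.1 provides a supporting $\varepsilon$-model $h$ with modulus at least $\sigma$. Then $(\partial h)^{-1}(y)=\{\vartheta(y)\}$ for $\|y\|\le\varepsilon$, and the assertion follows. △

## 4 Tilt-Stable Minimizers without Strongly Convex Models

A model has to be bounded and strongly convex on the convex hull of the tilted minimizers. This hull can be much larger than the set of minimizers itself. A smooth program already shows the effect.

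**Example 4.1 (a regular program with quadratic data and no model).** In $X=L^2(0,1)\times L^1(0,1)$ with the sum norm, consider the problem

$$\text{minimize }\ \tfrac12\|u\|_{L^2}^2\quad\text{subject to}\quad w-\tfrac12u^2=0,$$

and let $f$ be the objective plus the indicator function of the feasible set. The constraint has a surjective derivative at the origin, and the Hessian of the Lagrangian is coercive on its kernel. For a small tilt $(a,c)\in L^2\times L^\infty$, the unique solution is given by $u=a/(1-c)$. So the origin is tilt-stable.

Suppose that $h$ is an $\varepsilon$-model with modulus $\sigma$ and $h(0)=0$, where we may take $\varepsilon$ small. For a dyadic interval $I$, use the two tilts $(\pm\varepsilon|I|^{-1/2}1_I,0)$. By (2.2), we have $0\le h\le\varepsilon^2$ at both solutions. The same bounds hold at their midpoint

$$x_I:=\big(0,\tfrac12\varepsilon^2|I|^{-1}1_I\big).$$

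If $I'$ and $I''$ are the halves of $I$, then $x_I=(x_{I'}+x_{I''})/2$ and $\|x_{I'}-x_{I''}\|=\varepsilon^2$. Hence the average of $h(x_I)$ over a dyadic generation grows by at least $\sigma\varepsilon^4/8$ from one generation to the next. This contradicts the upper bound. △

In a general space we use countably many parabolas. The midpoints of their chords will form finite sets on whose convex hulls strong convexity forces a large oscillation.

**Theorem 4.2 (counterexample in every space that is not 2-convexifiable).** *Suppose that $X$ is not 2-convexifiable. Then there is a convex 1-Lipschitz function $f\colon X\to\mathbb R$ with the following properties:*

**(i)** *The mapping $M=(\partial f)^{-1}$ is single-valued and 8-Lipschitz on $\frac12\mathbb B^*$, and $M(0)=0$. In particular, the origin is a tilt-stable minimizer of $f$.*

**(ii)** *The function $f$ has no $\varepsilon$-model for any $\varepsilon\in(0,\frac12]$.*

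**Proof.** By Lemma 6.3, for each $k\ge1$ there is a finite set $Z_k=\{z_{k,1},\dots,z_{k,n_k}\}\subset\mathbb B$ such that

$$\text{no function }\operatorname{co}Z_k\to[0,17^k]\text{ is strongly convex with modulus }1. \tag{4.1}$$

The space $X$ is infinite-dimensional. Take the biorthogonal system $(t_j,y_j)$, $j=(k,i)$, that Lemma 6.4 provides for the sizes $n_k$, and put $a_j:=2^{-k}t_j$. Let $H$ be the $\ell_2$ space over these indices. The operator $Au:=\sum_ju_ja_j$ from $H$ to $X$ has norm at most one, so

$$\sum_j\langle y,a_j\rangle^2\le\|y\|^2\quad\text{for all } y\in X^*. \tag{4.2}$$

Define

$$F(u):=\tfrac12|u|^2,\qquad P(u):=Au+\tfrac12\sum_ju_j^2z_j,\qquad f(x):=\inf_{u\in H}\{F(u)+\|x-P(u)\|\}.$$

For $\|y\|\le1$ the function

$$F(u)-\langle y,P(u)\rangle=\sum_j\Big[\tfrac12\big(1-\langle y,z_j\rangle\big)u_j^2-\langle y,a_j\rangle u_j\Big]$$

is convex. By Lemma 6.2, $f$ is convex and 1-Lipschitz, and for $\|y\|<1$ the unique minimizer of $f-\langle y,\cdot\rangle$ is

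$$M(y)=P(u(y)),\qquad\text{where}\quad u_j(y)=\frac{\langle y,a_j\rangle}{1-\langle y,z_j\rangle}. \tag{4.3}$$

Let $y,y'\in\frac12\mathbb B^*$. The denominators in (4.3) are at least $\frac12$, and

$$u_j(y)-u_j(y')=\frac{\langle y-y',a_j\rangle}{1-\langle y,z_j\rangle}+\frac{\langle y',a_j\rangle\langle y-y',z_j\rangle}{(1-\langle y,z_j\rangle)(1-\langle y',z_j\rangle)} .$$

So (4.2) gives $|u(y)|\le1$ and $|u(y)-u(y')|\le4\|y-y'\|$. The mapping $P$ is 2-Lipschitz on the unit ball of $H$, and (i) follows.

To prove (ii), suppose that $h$ is an $\varepsilon$-model with modulus $\sigma$, normalized by $h(0)=0$. Then $h\ge0$, because $0\in\partial h(0)$. Fix $k$, and put $r:=2^{-k}\varepsilon/9$. For $j=(k,i)$ and $|\tau|\le\varepsilon/6$, the tilt $\tau y_j$ belongs to $\varepsilon\mathbb B^*$. By biorthogonality, all coordinates of $u(\tau y_j)$ vanish except

$$u_j(\tau y_j)=\frac{2^{-k}\tau}{1-\tau\langle y_j,z_j\rangle}.$$

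The denominator lies in $[\frac12,\frac32]$, so this continuous function of $\tau$ takes both values $\pm r$. Consequently, the points

$$x_j^\pm:=\pm ra_j+\tfrac12r^2z_j$$

belong to $M(\varepsilon\mathbb B^*)$. By (2.2), $h(x_j^\pm)\le\varepsilon\|x_j^\pm\|\le1$. The midpoint of $x_j^+$ and $x_j^-$ is $\frac12r^2z_j$. Convexity now gives $0\le h\le1$ on $\frac12r^2\operatorname{co}Z_k$.

The function $z\mapsto4\sigma^{-1}r^{-4}h(\frac12r^2z)$ is therefore 1-strongly convex on $\operatorname{co}Z_k$, with values between $0$ and

$$\frac4{\sigma r^4}=\frac{4\cdot9^4}{\sigma\varepsilon^4}\,16^k .$$

For large $k$ this contradicts (4.1). △

By [15, Theorem 3.1], the function just constructed satisfies the growth condition (1.1). We can now identify the spaces in which that condition can be upgraded to strong convexity.

**Theorem 4.3 (characterization of 2-convexifiable spaces via tilt stability).** *For a Banach space $X$ the following properties are equivalent:*

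**(i)** *$X$ is 2-convexifiable.*

**(ii)** *Every tilt-stable minimizer with modulus $\kappa$ of a function $f\colon X\to\overline{\mathbb R}$ has, for each $\sigma\in(0,1/\kappa)$, a supporting model with modulus $\sigma$.*

**(iii)** *If $f\colon X\to\mathbb R$ is convex and Lipschitz and $\partial f$ is strongly metrically regular around $(\bar x,0)$, then $\operatorname{gph}\partial f$ agrees near $(\bar x,0)$ with $\operatorname{gph}\partial h$ for some strongly convex function $h$.*

**Proof.** Theorem 3.1 gives (i)$\Rightarrow$(ii).

Let $f$ be as in (iii). The set $(\partial f)^{-1}(y)$ consists of the minimizers of $f-\langle y,\cdot\rangle$ and is convex. For small $y$ it thus reduces to the value of the Lipschitz localization. Hence $\bar x$ is tilt-stable, and any model $h$ satisfies $(\partial h)^{-1}=(\partial f)^{-1}$ near the origin. This proves (ii)$\Rightarrow$(iii).

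If (i) fails, take $f$ from Theorem 4.2. Since $M$ is continuous, a function $h$ as in (iii) would satisfy (2.2) for small $\varepsilon$, which is impossible. △

## 5 Lower Bound for the Loss of Modulus and Applications to Lebesgue Spaces

It remains to decide whether the exponential term in Theorem 3.1 is needed. This depends on the norm itself, and not only on its equivalence class.

**Definition 5.1 (drift condition).** *A space $X$ satisfies the* DRIFT CONDITION *if there are an injective linear operator $A\colon\mathbb R^d\to X$ with $\|A\|\le1$ and functionals $e_1,\dots,e_m\in X^*$ such that*

$$|A^*e_i|=\|e_i\|\ \text{ for all } i,\qquad\bar e:=e_1+\dots+e_m\ne0,\qquad A^*\bar e=0. \tag{5.1}$$

In each direction $e_i$, the quadratic function $\frac12|A^*y|^2$ has the largest second derivative that a 1-Lipschitz gradient allows. Yet the successive steps $e_1,\dots,e_m$ add up to a direction in which this function is constant. In a Hilbert space this cannot happen, since the first condition in (5.1) then means $AA^*e_i=e_i$.

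The proof below carries an estimate along these steps, in the manner of a Harnack chain. The error at most doubles at each step.

**Theorem 5.2 (exponential lower bound).** *Let $X$ satisfy the drift condition. Then there are a convex 1-Lipschitz function $f\colon X\to\mathbb R$ and a constant $C>0$ such that:*

**(i)** *The origin is a tilt-stable minimizer of $f$ with modulus $1$ and radius $\frac12$.*

**(ii)** *For $0<\varepsilon\le\frac12$, the modulus $\sigma$ of any $\varepsilon$-model of $f$ satisfies $\sigma^{-1}\ge1+\exp(-C/\varepsilon)$.*

*In particular, $f$ has no model with modulus $1$.*

**Proof.** After discarding zero vectors and rescaling, we may assume that all $e_i\ne0$ and $\sum_i\|e_i\|\le1$. Choose a unit vector $z\in X$ with $\langle\bar e,z\rangle>0$.

Let $O$ be the open positive orthant of $\mathbb R^d$, and let $\mathbf 1:=(1,\dots,1)$. Put

$$\Phi(u):=c_0\,\frac{|u|^2}{1+|u|^2}\prod_{i=1}^d\Big(\frac{u_i}{|u|}\Big)_+^3,\qquad\Phi(0):=0 .$$

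This function is $\mathcal C^1$. Away from the origin it is $\mathcal C^2$ with bounded first and second derivatives. Fix $c_0>0$ so small that $\Phi$ and $\nabla\Phi$ are 1-Lipschitz. Both vanish outside $O$, and there is $c_1>0$ with $\Phi(\tau\mathbf 1)\ge c_1\tau^2$ for $0\le\tau\le1$. Define

$$F(u):=\tfrac12|u|^2+2|u_+|^2,\qquad P(u):=Au+\Phi(u)z,\qquad f(x):=\inf_{u\in\mathbb R^d}\{F(u)+\|x-P(u)\|\}.$$

We first verify (i). Along any line $u_\tau=u+\tau w$ we have, for almost every $\tau$,

$$\frac{d^2}{d\tau^2}F(u_\tau)-\Big|\frac{d^2}{d\tau^2}\Phi(u_\tau)\Big|\ge\Big\|\frac d{d\tau}P(u_\tau)\Big\|^2 . \tag{5.2}$$

Indeed, on the interval where $u_\tau\in O$, the left-hand side is at least $5|w|^2-|w|^2$ and the right-hand side is at most $4|w|^2$. Outside the closure of this interval $\Phi(u_\tau)$ vanishes, so the left-hand side is at least $|w|^2$ and the right-hand side is $\|Aw\|^2\le|w|^2$.

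By (5.2), the function $F-\langle y,P(\cdot)\rangle$ is convex for $\|y\|\le1$. Lemma 6.2 shows that $f$ is convex and 1-Lipschitz. It also shows that for $\|y\|<1$ the tilted minimizer is $M(y)=P(u(y))$, where $u(y)$ is the unique solution of

$$u+4u_+=A^*y+\langle y,z\rangle\nabla\Phi(u). \tag{5.3}$$

In particular, $M(0)=0$.

Given $y,y'\in\frac12\mathbb B^*$, put $y_\tau:=y+\tau(y'-y)$ and $u_\tau:=u(y)+\tau(u(y')-u(y))$. By (5.3), the Lipschitz function

$$\tau\mapsto\frac d{d\tau}F(u_\tau)-\Big\langle y_\tau,\frac d{d\tau}P(u_\tau)\Big\rangle$$

vanishes at $\tau=0$ and $\tau=1$. Integrating its derivative and using (5.2), we obtain

$$\langle y'-y,M(y')-M(y)\rangle\ge\int_0^1\Big\|\frac d{d\tau}P(u_\tau)\Big\|^2d\tau\ge\|M(y')-M(y)\|^2 .$$

Thus $M$ is 1-Lipschitz on $\frac12\mathbb B^*$, which proves (i).

To prove (ii), let $h$ be an $\varepsilon$-model with modulus $\sigma$ and $h(0)=0$. By Lemma 6.1(ii), $h^*$ is finite and nonnegative, with $h^*(0)=0$. Put

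$$W(y):=h^*(y)-\tfrac12|A^*y|^2,\qquad\eta:=\sigma^{-1}-1,\qquad K:=\{y\in\varepsilon\mathbb B^*\mid A^*y\le0\}.$$

For $y\in K$, equation (5.3) gives $u(y)=A^*y$ and $M(y)=AA^*y$. Hence $W=0$ on $K$ by (2.5). Moreover, $M(y)$ is a subgradient of $h^*$ at $y\in K$, and $\langle\bar e,M(y)\rangle=0$. So $h^*(y+s\bar e)\ge h^*(y)$ for all $s\in\mathbb R$. As $A^*\bar e=0$, it follows that

$$W\ge0\quad\text{on } K+\mathbb R\bar e. \tag{5.4}$$

Lemma 6.1(ii) and (5.1) also give

$$\Delta_{se_i}W(y)\le\eta s^2\|e_i\|^2\quad\text{for all } y\in X^*,\ s\in\mathbb R,\ i=1,\dots,m. \tag{5.5}$$

Since $A^*$ is surjective, there is $\hat y$ with $A^*\hat y=\mathbf 1$. By adding a multiple of $\bar e$ we arrange that $\langle\hat y,z\rangle=0$. Note that $\|\hat y\|\ge1$. Put $\delta:=\varepsilon/(5\|\hat y\|)$, extend the sequence $e_j$ with period $m$, and define

$$w_0:=-\delta\hat y\in K,\qquad w_j:=w_{j-1}+\delta e_j\quad\text{for } j\ge1.$$

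Each point $w_{j-1}\pm\delta e_j$ differs by a multiple of $\bar e$ from a point $\delta(-\hat y+v)$ with $\|v\|\le1$. Such a point lies in $K$, because its norm is at most $2\delta\|\hat y\|\le\varepsilon$ and $A^*v\le\mathbf 1$. Thus $W(w_{j-1}\pm\delta e_j)\ge0$ by (5.4).

Since $W(w_0)=0$, estimate (5.5) at $w_0$ shows that $\eta\ge0$. At $w_{j-1}$ the same estimate gives $W(w_j)\le2W(w_{j-1})+\eta\varepsilon^2$. Therefore

$$W(w_0+n\delta\bar e)=W(w_{mn})\le2^{mn}\eta\varepsilon^2\quad\text{for all } n\ge1. \tag{5.6}$$

For a lower estimate, consider the tilt $y^+:=5\delta\hat y$, which has norm $\varepsilon$. By (5.3), $u(y^+)=\delta\mathbf 1$. The point $x^+:=M(y^+)$ satisfies $\|x^+\|\le\varepsilon$ and

$$\langle\bar e,x^+\rangle=\Phi(\delta\mathbf 1)\langle\bar e,z\rangle\ge c_1\delta^2\langle\bar e,z\rangle .$$

Since $x^+$ is a subgradient of $h^*$ at $y^+$ and $h^*(y^+)\ge0$, we get

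$$h^*(w_{mn})\ge\langle w_0-y^+,x^+\rangle+n\delta\langle\bar e,x^+\rangle\ge-2\varepsilon^2+nc_2\varepsilon^3,\qquad c_2:=\frac{c_1\langle\bar e,z\rangle}{(5\|\hat y\|)^3}.$$

Also $|A^*w_{mn}|=|A^*w_0|\le\varepsilon$. Hence $W(w_{mn})\ge(nc_2\varepsilon-3)\varepsilon^2$.

Take $n:=\lceil4/(c_2\varepsilon)\rceil$ and compare with (5.6). This gives $\eta\ge2^{-mn}$, and (ii) follows with $C:=m(1+4/c_2)\ln2$. △

**Proposition 5.3 (spaces satisfying the drift condition).** *The drift condition holds whenever $X$ contains an isometric copy of one of the following spaces:*

**(i)** *a space whose norm is not Gâteaux differentiable at some nonzero point;*

**(ii)** *$\ell_p^3$ with $1<p<2$;*

**(iii)** *$L^2(0,1;Z)$, where $Z$ is not a Hilbert space.*

**Proof.** The condition passes from a subspace to $X$, because the functionals $e_i$ have norm-preserving extensions. So it suffices to treat the listed spaces.

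In case (i), some unit vector $x$ has two distinct norming functionals $y_1,y_2\in\mathbb B^*$. Take $d=1$, $Au:=ux$, $e_1:=y_1$ and $e_2:=-y_2$.

In case (ii), let $A$ be the inclusion of the Euclidean plane $\{u\in\mathbb R^3\mid u_1+u_2+u_3=0\}$ into $\ell_p^3$, multiplied by the constant $c>0$ for which $\|A\|=1$. Then $A^*$ is $c$ times the orthogonal projection onto this plane. It acts on $\ell_{p'}^3$, where the conjugate exponent satisfies $p'>2$. Choose $e_1\ne0$ with $|A^*e_1|=\|e_1\|$, and let $e_2,e_3$ be its cyclic shifts. Their sum is a multiple of $\mathbf 1$. Thus (5.1) holds unless the coordinates of $e_1$ add up to zero.

Suppose that they do. Up to sign and order, $e_1=(s,t,-s-t)$ with $s,t\ge0$. Since $\|e_1+\tau\mathbf 1\|\ge|A^*e_1|=\|e_1\|$ for all $\tau$, differentiation at $\tau=0$ gives

$$s^{p'-1}+t^{p'-1}=(s+t)^{p'-1}.$$

Hence $st=0$, and $A^*$ attains its norm at $(1,-1,0)$. For $y=(1,-1,\tau)$ we then have

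$$|A^*y|^2=c^2\big(2+\tfrac23\tau^2\big),\qquad\|y\|^2=(2+|\tau|^{p'})^{2/p'}=2c^2+o(\tau^2).$$

This contradicts $\|A^*\|=1$.

In case (iii), the parallelogram law fails in some plane of $Z$. We may therefore assume that $Z$ is $\mathbb R^2$ with a non-Euclidean norm and, by (i), that this norm is smooth. Its duality mapping $J:=\nabla\frac12\|\cdot\|_Z^2$ is continuous and homogeneous. It is not linear, since $\|u\|_Z^2=\langle Ju,u\rangle$. So there are $u_1,u_2,u_3$ with $\sum_iu_i=0$ and $\sum_iJu_i\ne0$.

Let $R_t$ be the rotation of $\mathbb R^2$ through the angle $2\pi t$. For a suitable $c>0$, the formula $(Au)(t):=cR_tu$ defines an isometry from the Euclidean plane into $L^2(0,1;Z)$. Put $e_i(t):=J((Au_i)(t))$. Then $\|e_i\|=|u_i|$ and $\langle A^*e_i,u_i\rangle=|u_i|^2$, which forces $A^*e_i=u_i$. Thus $A^*\bar e=0$. Finally, $\bar e$ is a continuous function of $t$ with $\bar e(0)=c\sum_iJu_i\ne0$. △

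Theorems 3.1 and 5.2 match, up to the constant in the exponent, in every 2-convexifiable space that satisfies the drift condition. These spaces include all finite-dimensional spaces with a nonsmooth norm. For Lebesgue spaces we obtain the following classification.

**Corollary 5.4 (three regimes in Lebesgue spaces).** *Let $X=\ell_p$ or $X=L^p(0,1)$, where $1\le p\le\infty$.*

**(i)** *If $p=2$, every tilt-stable minimizer with modulus $\kappa$ has a supporting model with modulus $1/\kappa$.*

**(ii)** *If $1<p<2$, every tilt-stable minimizer with modulus $\kappa$ has supporting models with all moduli in $(0,1/\kappa)$. There are a convex Lipschitz function, tilt-stable at the origin with $\kappa=1$, and constants $c,C>0$ such that the supremum $\sigma(\varepsilon)$ of the moduli of its $\varepsilon$-models satisfies*

$$\exp(-C/\varepsilon)\le\frac1{\sigma(\varepsilon)}-1\le2\exp(-c/\varepsilon)\quad\text{for all small }\varepsilon>0.$$

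**(iii)** *If $p=1$ or $p>2$, some convex Lipschitz function has a tilt-stable minimizer with no model.*

**Proof.** Assertion (i) is Proposition 2.3. Assertion (ii) combines Theorems 3.1 and 5.2 with Proposition 5.3(ii). Assertion (iii) follows from Theorem 4.2. △

**Corollary 5.5 (exact modulus in Lebesgue–Bochner spaces).** *Let $X=L^p(0,1;Z)$, where $1\le p\le\infty$ and $Z\ne\{0\}$. Then every tilt-stable minimizer on $X$ with modulus $\kappa$ has a model with modulus $1/\kappa$ if and only if $p=2$ and $Z$ is a Hilbert space.*

**Proof.** Sufficiency is Proposition 2.3. For necessity, note that $X$ contains $\ell_p$ isometrically. Theorem 4.2 excludes $p=1$ and $p>2$. Theorem 5.2 and Proposition 5.3 exclude $1<p<2$, and also $p=2$ when $Z$ is not a Hilbert space. △

The drift condition is only shown to be sufficient for a loss of modulus. We do not know whether the modulus $1/\kappa$ is always attainable in some non-Hilbert space outside the classes treated here.

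## 6 Appendix: Auxiliary Lemmas

The first lemma is the classical duality between smoothness and strong convexity. We need it in a form that does not assume convexity on the smooth side; compare [2, Theorem 2.3].

**Lemma 6.1 (second differences and conjugates).**

**(i)** *Let $\Psi\colon X^*\to\mathbb R$ be continuous and let $L>0$. Suppose that $\limsup_{t\downarrow0}t^{-2}\Delta_{tv}\Psi(y)\le L$ for all $y$ and all unit vectors $v$. Then $h(x):=\sup_y\{\langle y,x\rangle-\Psi(y)\}$ satisfies (2.1) with $\sigma=1/L$.*

**(ii)** *Let $h$ be $\sigma$-strongly convex with $\min h=h(0)=0$. Then $h^*$ is finite and nonnegative, and $\Delta_vh^*(y)\le\sigma^{-1}\|v\|^2$ for all $y,v\in X^*$.*

**Proof.** For (i), fix $y$, $v\ne0$ and $L'>L$. The function $t\mapsto\Psi(y+tv)-\frac{L'}2t^2\|v\|^2$ is concave. Otherwise its difference with some chord would have an interior minimum. Small second differences would be nonnegative there, contrary to the assumption. Letting $L'\downarrow L$, we obtain

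$$\lambda\Psi(y+(1-\lambda)v)+(1-\lambda)\Psi(y-\lambda v)\le\Psi(y)+\tfrac L2\lambda(1-\lambda)\|v\|^2 .$$

Test the suprema defining $h(x)$ and $h(u)$ at $y+(1-\lambda)v$ and $y-\lambda v$, respectively. This gives

$$\lambda h(x)+(1-\lambda)h(u)\ge\langle y,\lambda x+(1-\lambda)u\rangle-\Psi(y)+\lambda(1-\lambda)\Big[\langle v,x-u\rangle-\tfrac L2\|v\|^2\Big].$$

Taking suprema over $y$ and $v$ proves (i).

For (ii), inequality (2.1) with $\lambda=\frac12$ yields, for $x,u\in\operatorname{dom}h$,

$$\langle y+v,x\rangle-h(x)+\langle y-v,u\rangle-h(u)\le2h^*(y)+\langle v,x-u\rangle-\tfrac\sigma4\|x-u\|^2 .$$

Thus $h^*(y+v)+h^*(y-v)\le2h^*(y)+\sigma^{-1}\|v\|^2$. Since $h^*\ge0=h^*(0)$, the case $y=0$ gives finiteness. △

The next lemma is used in both of our general counterexamples.

**Lemma 6.2 (convex functions with prescribed tilted minimizers).** *Let $H$ be a Hilbert space. Let $F\colon H\to[0,\infty)$ be continuous and 1-strongly convex, and let $P\colon H\to X$ be continuous. Assume that $F_y:=F-\langle y,P(\cdot)\rangle$ is convex for every $y\in\mathbb B^*$. Then*

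$$f(x):=\inf_{u\in H}\{F(u)+\|x-P(u)\|\}$$

*is convex and 1-Lipschitz. For $\|y\|<1$, the function $F_y$ has a unique minimizer $u(y)$, and $P(u(y))$ is the unique minimizer of $f-\langle y,\cdot\rangle$ on $X$.*

**Proof.** The expression under the infimum equals $\sup_{y\in\mathbb B^*}\{F_y(u)+\langle y,x\rangle\}$. It is nonnegative, jointly convex in $(u,x)$, and 1-Lipschitz in $x$. This gives the first assertion.

For $0<\|y\|<1$ we have $F_y=(1-\|y\|)F+\|y\|F_{y/\|y\|}$. So for every $\|y\|<1$ the continuous function $F_y$ is $(1-\|y\|)$-strongly convex and has a unique minimizer $u(y)$. Moreover,

$$F(u)+\|x-P(u)\|-\langle y,x\rangle\ge\min F_y+(1-\|y\|)\Big[\tfrac12|u-u(y)|^2+\|x-P(u)\|\Big],$$

with equality for $u=u(y)$ and $x=P(u(y))$. Hence $P(u(y))$ minimizes $f-\langle y,\cdot\rangle$. If $x$ is any minimizer, the same inequality provides a sequence $u_n\to u(y)$ with $P(u_n)\to x$. Thus $x=P(u(y))$. △

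The third lemma is a finite form of the known link between uniformly convex functions and renormings; see [6, 16].

**Lemma 6.3 (finite obstructions to strong convexity).** *If $X$ is not 2-convexifiable, then for every $L\ge1$ there is a finite set $Z\subset\mathbb B$ such that no function $\operatorname{co}Z\to[0,L]$ is 1-strongly convex.*

**Proof.** Suppose that the conclusion fails for some $L$. For a finite set $Z\subset\mathbb B$, consider the functions in the compact product space $[0,L]^{\mathbb B}$ that are 1-strongly convex on $\operatorname{co}Z$. These sets of functions are closed and have the finite intersection property. Hence there is a 1-strongly convex function $\varphi\colon\mathbb B\to[0,L]$.

The function $\chi(x):=\frac12(\varphi(x)+\varphi(-x))-\varphi(0)$ is even and 1-strongly convex, and

$$\tfrac12\|x\|^2\le\chi(x)\le L\|x\|\quad\text{on }\mathbb B .$$

Being bounded and convex, it is continuous in the interior of $\mathbb B$. The set $S:=\{x\in\mathbb B\mid\chi(x)\le\frac18\}$ lies between $\frac1{8L}\mathbb B$ and $\frac12\mathbb B$. It is therefore the closed unit ball of an equivalent norm $\|\cdot\|_S$.

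Take $x,u\in S$, and put $w:=(x+u)/2$ and $t:=\|x-u\|^2/(8L)\le1$. Since $2w\in\mathbb B$ and $(1+t)w=(1-t)w+t(2w)$, we have

$$\chi((1+t)w)\le\chi(w)+tL\le\tfrac18-\tfrac18\|x-u\|^2+tL=\tfrac18 .$$

Thus $\|w\|_S\le(1+t)^{-1}\le1-\|x-u\|^2/(16L)$. So $\|\cdot\|_S$ is 2-uniformly convex, a contradiction. △

The last lemma combines Mazur's construction of basic sequences with Dvoretzky's theorem [10]. We use the latter in the following form: for each $n$, every infinite-dimensional Banach space contains vectors $t_1,\dots,t_n$ such that

$$\tfrac12|s|\le\Big\|\sum_{i=1}^ns_it_i\Big\|\le|s|\quad\text{for all } s\in\mathbb R^n. \tag{6.1}$$

**Lemma 6.4 (biorthogonal Euclidean blocks).** *Let $X$ be infinite-dimensional, and let $n_1,n_2,\dots$ be positive integers. There is a biorthogonal system $(t_{k,i},y_{k,i})\in X\times X^*$, $k\ge1$, $1\le i\le n_k$, such that $\|y_{k,i}\|\le6$ and each block $t_{k,1},\dots,t_{k,n_k}$ satisfies (6.1).*

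**Proof.** Suppose that the blocks preceding the $k$th have been constructed, and let $E$ be the span of their vectors. Choose a finite set $\Gamma\subset\mathbb B^*$ with $\|x\|\le2\max_{y\in\Gamma}|\langle y,x\rangle|$ for all $x\in E$. The common kernel of $\Gamma$ and of all earlier functionals $y_{k',i}$ is infinite-dimensional. Choose in it vectors $t_{k,1},\dots,t_{k,n_k}$ satisfying (6.1).

For $x\in E$ and $w=\sum_is_it_{k,i}$ we have $\|x\|\le2\|x+w\|$, and so

$$|s_i|\le2\|w\|\le6\|x+w\| .$$

By the Hahn–Banach theorem, the functional $x+w\mapsto s_i$ extends to some $y_{k,i}\in6\mathbb B^*$. This functional vanishes on the earlier blocks by definition, and on the later blocks by their choice. △

## References

[1] F. J. Aragón Artacho and M. H. Geoffroy, Characterization of metric regularity of subdifferentials, *J. Convex Anal.* **15** (2008), 365–380.

[2] D. Azagra, E. Le Gruyer and C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, *J. Funct. Anal.* **274** (2018), 3003–3032; arXiv:1706.02235.

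[3] K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.* **115** (1994), 463–482.

[4] M. Benko and R. T. Rockafellar, Variational sufficiency and solution stability in optimization, arXiv:2602.18796 (2026).

[5] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[6] J. M. Borwein, A. J. Guirao, P. Hájek and J. Vanderwerff, Uniformly convex functions on Banach spaces, *Proc. Amer. Math. Soc.* **137** (2009), 1081–1091.

[7] Y. Drori, On the properties of convex functions over open sets, arXiv:1812.02419 (2018).

[8] D. Drusvyatskiy and A. S. Lewis, Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential, *SIAM J. Optim.* **23** (2013), 256–267.

[9] D. Drusvyatskiy, B. S. Mordukhovich and T. T. A. Nghia, Second-order growth, tilt stability, and metric regularity of the subdifferential, *J. Convex Anal.* **21** (2014), 1165–1192.

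[10] A. Dvoretzky, Some results on convex bodies and Banach spaces, in *Proceedings of the International Symposium on Linear Spaces* (Jerusalem, 1960), pp. 123–160, Jerusalem Academic Press, Jerusalem, 1961.

[11] H. Gfrerer, On second-order variational analysis of variational convexity of prox-regular functions, arXiv:2408.13795 (2024).

[12] P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich and V. T. Phat, Variational and strong variational convexity in infinite-dimensional variational analysis, arXiv:2309.13779 (2023).

[13] P. D. Khanh, B. S. Mordukhovich and V. T. Phat, Variational convexity of functions and variational sufficiency in optimization, arXiv:2208.14399 (2022).

[14] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II: Function Spaces*, Springer, Berlin, 1979.

[15] B. S. Mordukhovich and T. T. A. Nghia, Second-order variational analysis and characterizations of tilt-stable optimal solutions in finite and infinite dimensions, preprint (2012); journal version in *Nonlinear Anal.* **86** (2013), 159–180. Statement numbers refer to the preprint.

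[16] G. Pisier, Martingales with values in uniformly convex spaces, *Israel J. Math.* **20** (1975), 326–350.

[17] R. A. Poliquin and R. T. Rockafellar, Tilt stability of a local minimum, *SIAM J. Optim.* **8** (1998), 287–299.

[18] R. T. Rockafellar, Variational convexity and the local monotonicity of subgradient mappings, *Vietnam J. Math.* **47** (2019), 547–561.
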